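# ON THE PRICE OF SOUNDNESS IN MEMORY-EFFICIENT LIPSCHITZ CERTIFICATION: STREAMING AND COMMUNICATION BOUNDS FOR DENSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-free solvers for the semidefinite program LipSDP save memory by estimating an eigenvalue with the Lanczos method, and thereby lose the guarantee that their output is an upper bound. We prove that, for dense networks, this trade-off affects every algorithm that streams the weights or distributes them over machines. Consider sound certifiers, whose output is always a Lipschitz bound valid for all biases. Take a network of width $n$ and depth $d\le e^{o(n)}$ with $N(0,1/n)$ weights, and split each layer into $t$ blocks of rows, with $n/t$ large. If each block exchanges fewer than $c(\varepsilon)$ bits per weight, then with high probability a sound certifier outputs at least $((1-\varepsilon)(1+\sqrt t))^d$, even with unlimited computation and untrusted local advice. The base $1+\sqrt t$ is sharp, and for $t=1$ it is that of the naive norm product. With one layer per machine and subquadratic communication, we show that the worst-case loss in soundly verifying a LipSDP certificate has base exactly $2$ per activation layer. We also prove lower bounds for certifiers that may fail with probability $\delta\le1/16$. In particular, for $2\le\alpha\le n^{1/4}$, bounding the norm of one row-streamed layer within a factor $\alpha$ takes passes times memory $\tilde\Theta(\min\{n^2/\alpha^2,\ n\log(1/\delta)/\alpha^4\})$.

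## 1 Introduction

LipSDP (Fazlyab et al., 2019) bounds the Lipschitz constant of a neural network more accurately than the product of the layer norms, but standard solvers run out of memory on large networks. Wang et al. (2024) rewrote it as an eigenvalue minimization problem and solved it with a first-order method, LipDiff, whose iterations need only matrix-vector products. Their aim was a method that uses little memory, improves on the norm product, and returns a valid bound whenever it is stopped.

These goals conflict at the last step. The objective of LipDiff is a valid bound when the largest eigenvalue is evaluated exactly, whereas the Lanczos method approaches that eigenvalue from below. Wang et al. (2024, Appendices D and H) therefore keep the full constraint matrix for an exact evaluation, and fall back on a Lanczos estimate in their largest experiment. The distinction matters in practice: Tobler et al. (2025) exhibited exploitable unsoundness in a certifier based on power iteration.

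It is natural to ask whether a better algorithm, or a better certificate, could achieve all three goals. Black-box matrix-vector products cannot, since they leave directions unexplored. A real certifier, however, reads every weight and may compute anything from it. In this paper, we give a negative answer for all certifiers that stream or distribute the weights of a dense network, and we determine what can be certified instead. Our contributions are as follows.

- **A sharp limit on sound certification.** On wide Gaussian networks, exchanging a small constant number of bits per weight gives essentially the same growth rate in depth as exchanging one bit per block (Theorem 1). The lower bound also applies to Gaussian perturbations of any network.
- **The price of soundness for LipSDP.** With one layer per machine, a LipSDP certificate can be soundly verified up to a factor $2$ per activation layer by exchanging $O(n)$ numbers per layer. Any smaller base requires $\Omega(n^2)$ bits at some layer (Theorem 3).
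- **The price of confidence.** Improving on the norm product of a Gaussian network by a constant factor per layer, with failure probability $\delta\le 1/16$, requires $\Omega(n\min\{\log(1/\delta),n\})$ bits between the layers (Theorem 4). For one streamed layer and approximation factors between $2$ and $n^{1/4}$, we determine passes times memory up to logarithmic factors (Corollary 2).

The results are unconditional. They concern dense layers and limited communication or memory, and are not running-time bounds for algorithms with random access to all the weights.

## 2 Related Work

LipSDP has been scaled through chordal sparsity (Xue et al., 2022) and through eigenvalue reformulation (Wang et al., 2024, following Dathathri et al., 2020). Other fast estimators include ECLipsE (Xu & Sivaranjani, 2024) and FLIP (Chen & Ren, 2026). ECLipsE passes an $n\times n$ matrix between layers, and our results show that a quadratic interface is necessary for its kind of improvement. Kuczyński & Woźniakowski (1992) bounded the failure probability of the Lanczos method. Deterministic norm bounds are studied by Delattre et al. (2023), Bhattacharjee et al. (2024) and Murray (2026); see Brau et al. (2026) for a discussion of soundness.

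Separations between deterministic and randomized streaming go back to Alon et al. (1999). Chakrabarti & Kale (2016) obtained deterministic multi-pass bounds from the local views of the players, as we do. For the spectral norm, lower bounds are known for linear sketches (Li & Woodruff, 2016), and for top eigenvectors they are known for matrix-vector queries (Simchowitz et al., 2018). Ghashami et al. (2016) and Braverman et al. (2018) study row streams.

The closest earlier work is Huang et al. (2021), who separate deterministic from randomized communication for covariance sketching. Their rectangle argument aligns one row from each machine with a common vector. It can be adapted to give the order of magnitude in Corollary 1 for a single layer. To our knowledge, the sharp constant, the compounding over depth, the consequences for LipSDP, and the dependence on $\delta$ are new.

Our tools include the transportation method (Marton, 1986; Talagrand, 1996) and the spectrum of the spherical Radon transform (Carlen et al., 2003), which Klartag & Regev (2011) used in communication complexity. Lemma 3 is related to reverse hypercontractivity (Mossel et al., 2006) and to distributed data processing inequalities (Braverman et al., 2016; Hadar et al., 2019).

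## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

### 3.1 A Brief Review of LipSDP

We consider networks
$$f(x)=W_d\,\phi\big(W_{d-1}\cdots\phi(W_1x+b_1)\cdots+b_{d-1}\big),\qquad W_\ell\in\mathbb R^{n\times n},$$
where $\phi$ acts coordinatewise and has slopes in $[0,1]$. A *Gaussian network* has independent $N(0,1/n)$ weights. Its layer norms are close to $2$.

A number $\zeta$ and diagonal matrices $\Lambda_\ell\succeq0$ are feasible for LipSDP if, for all $z_0,\dots,z_{d-1}\in\mathbb R^n$,
$$\|W_dz_{d-1}\|^2+2\sum_{\ell=1}^{d-1}z_\ell^\top\Lambda_\ell(W_\ell z_{\ell-1}-z_\ell)\le\zeta\|z_0\|^2.\tag{1}$$
Then $f$ is $\sqrt\zeta$-Lipschitz. Let $L_{\rm SDP}$ be the infimum of $\sqrt\zeta$ over feasible points.

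Our lower bounds use only one property of a valid bound $L$:
$$L\ge\|W_d\cdots W_1\|.\tag{2}$$
For ReLU networks, (2) holds whenever $L$ is valid for all biases, because suitable biases make every neuron active near $x=0$. This covers LipSDP and the norm product. For tanh networks with zero biases, every Lipschitz bound satisfies (2), because the product is the Jacobian at $0$.

### 3.2 The Model of Computation

Let $n=rt$, and split each layer into $t$ *shards* of $r$ consecutive rows. Each shard is held by a machine with unlimited time and local storage.

**Sound certifiers.** The machines exchange messages. Each may use private coins and private advice of any length, which may depend on the entire network. Examples of advice are multipliers and blocks of a Cholesky factor. The advice is untrusted, so checking that two machines received the same advice takes communication.

The *view* of a machine is the record of the messages it sends and receives, and the output is determined by the views. The certifier has *load* $B$ if each machine has at most $2^B$ possible views. It is *sound* if every output satisfies (2), for all weights, coins and advice. It may decline to answer. Shared coins can be accommodated by fixing them first.

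For a shard $s$ and a view $v$, let $R_s(v)$ be the set of values of that shard that can produce $v$ under some coins and advice. We assume these sets are measurable. If a run with views $(v_s)$ outputs $L$, then every network in the *rectangle* $\prod_sR_s(v_s)$ has a run with those views. Hence (2) holds throughout the rectangle.

**Protocols that may fail.** A *$\delta$-sound protocol* has free shared coins and no advice. On each network, it violates (2) with probability at most $\delta$. It has *total communication* $T$ if, for each value of the coins, it partitions the networks into at most $2^T$ measurable rectangles, on each of which the output is constant.

**Streaming.** A streaming algorithm reads the weights row by row in $p$ passes, each forward or backward. It retains $S$ bits between entries and leaves its output in memory. A certificate may be interleaved with the stream of a sound algorithm. Taking memory states as messages gives, for every $t$,
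$$B\le2pS,\qquad T\le dt\,pS.\tag{3}$$

## 4 Main Theoretical Results

### 4.1 Sound Certifiers on Gaussian Networks

A Gaussian shard has norm close to $1+t^{-1/2}$. If $W_{\ell,j}$ are the shards of $W_\ell$, then $\|W_\ell\|^2\le\sum_j\|W_{\ell,j}\|^2$. The shard norms therefore certify a bound close to $(1+\sqrt t)^d$. Our first result says that this base is optimal until the load is proportional to the size of a shard.

**Theorem 1.** *For every $\varepsilon\in(0,1/3]$ there are $c,r_0>0$ with the following property. Let $r\ge r_0$ and $W_\ell=\bar W_\ell+\tau G_\ell$, where $\bar W$ is any fixed network, $\tau>0$, and $G$ is a Gaussian network. Fix a sound certifier with load $B\le c\,nr$. With probability at least $1-dt\,e^{-n}$, every bound that it can output on $W$ satisfies*
$$L\ge\big((1-\varepsilon)\,\tau\,(1+\sqrt t)\big)^d.$$

The proof is in Appendix A. A view confines a shard to a set that is not too small. We show that half-differences of points in the convex hull of such a set approximate most rank-one matrices of nearly maximal norm. These matrices can be aligned across all shards and layers, and multilinearity transfers their gain to a network in the rectangle.

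**Corollary 1.** *There is an absolute $c>0$ with the following property. Let $n$ be a power of two and $n\le pS\le cn^2$. On the networks of Theorem 1, with probability at least $1-dn\,e^{-n}$, every output of a given sound $p$-pass, $S$-bit streaming algorithm satisfies*
$$L\ge\left(\frac{c\,\tau\,n}{\sqrt{pS}}\right)^{d}.$$

To see this, take $\varepsilon=1/3$, use (3), and let $r$ be the smallest power of two allowed by Theorem 1. Then $r=O(pS/n)$.

For example, suppose that $pS=\tilde O(n)$. A sound algorithm then loses a factor of about $\sqrt n$ per layer on a Gaussian network, even against the norm product.

### 4.2 The Price of Soundness for LipSDP

Next, let $t=1$, so that every machine holds a whole layer. In this case the phenomenon holds for arbitrary singular values.

**Theorem 2.** *Let $t=1$, $\varepsilon\in(0,1/3]$, $n\ge512/\varepsilon^2$ and $1\le k\le n$. Let $W_\ell=V_\ell M_\ell U_\ell^\top$, with fixed matrices $M_\ell\ne0$ and independent Haar rotations $U_\ell,V_\ell\in SO(n)$. Let $s_\ell$ be the mean of the $k$ largest singular values of $M_\ell$. Fix a sound certifier whose load satisfies*
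$$6144\,(B+n)\le\varepsilon^2kn\,\min_\ell\big(s_\ell/\|M_\ell\|\big)^2.$$
*With probability at least $1-de^{-n}$, every bound that it can output is at least $(1-\varepsilon)^d\prod_\ell s_\ell$.*

This determines how much of a LipSDP certificate survives sound verification with subquadratic load.

**Theorem 3.** *Let $t=1$ and $d\ge2$.*

*(i) There is a sound certifier with load $O(nb)$ that, given as advice a feasible point of (1) whose variables are positive $b$-bit numbers, outputs $2^{d-1}\sqrt\zeta$. All its outputs are Lipschitz bounds for $f$.*

*(ii) For every $\varepsilon\in(0,1/3]$ there are $c,n_0>0$ such that, for $n\ge n_0$, some distribution on networks with $\|W_1\|=\dots=\|W_d\|=1$ has the following property. For any sound certifier with load at most $cn^2$, with probability at least $1-2de^{-\varepsilon^2n/16}$,*
$$L_{\rm SDP}\le\Big(\frac{1+\varepsilon}{2}\Big)^{d-1}\qquad\text{and every output is at least }(1-\varepsilon)^d.$$

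Thus the base $2$ in (i) cannot be lowered. Part (ii) holds even when optimal multipliers are supplied for free, so the obstruction lies in checking (1). The proofs are in Appendices A and B.

### 4.3 Certifiers with a Small Failure Probability

Randomized eigenvalue estimates escape these bounds by allowing failure. The next theorem shows that the required communication grows linearly with $\log(1/\delta)$, until $\delta$ is exponentially small.

**Theorem 4.** *For every $\varepsilon\in(0,1/3]$ there are $c,r_0>0$ with the following property. Let $r\ge r_0$, $d\le e^{cn}$ and $0\le\delta\le1/16$. Suppose that a $\delta$-sound protocol outputs less than $((1-\varepsilon)(1+\sqrt t))^d$ on a Gaussian network with probability at least $2/3$. Then*
$$T\ge c\,r\,\min\{\log(1/\delta),\,n\}.$$
*For $d=1$, the minimum may be replaced by $\min\{\log(1/\delta),\,nt\}$.*

**Corollary 2.** *Let $n$ be large, $2\le\alpha\le n^{1/4}$ and $0\le\delta\le1/16$. Consider streaming algorithms, with free coins and no advice, for $n\times n$ matrices $W$ with entries in $n^{-2}\mathbb Z\cap[-n,n]$. Require that, for every such $W$,*
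$$\Pr(L<\|W\|)\le\delta,\qquad\Pr(L\le\alpha\|W\|)\ge3/4.$$
*The smallest possible value of $pS$ is*
$$\tilde\Theta\left(\min\left\{\frac{n^2}{\alpha^2},\ \frac{n\log(1/\delta)}{\alpha^4}\right\}\right).$$

The lower bounds are proved in Appendix C, and the upper bounds in Section 5 and Appendix D.

## 5 Techniques That Match the Lower Bounds

The algorithms below use standard ingredients. Where needed, they round real weights to multiples of $n^{-2}$, which changes each layer by at most $1/n$ in norm, and add this error back. They output $\infty$ if a weight exceeds $n$ in absolute value.

**One bit per shard.** Each shard reports whether its norm is at most $(1+\varepsilon)(1+t^{-1/2})$. If all do, we output $((1+\varepsilon)(1+\sqrt t))^d$. On a Gaussian network this happens with probability at least $1-dt\,e^{-\varepsilon^2n/2}$. Hence the base in Theorem 1 is sharp for $\bar W=0$.

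**Gram blocks.** Split the columns of a layer into $m$ nearly equal groups and accumulate their Gram matrices $H_1,\dots,H_m$. This takes one pass and $O(n^2\log n/m)$ bits. Since
$$\|W\|^2\le\sum_j\|H_j\|\le m\|W\|^2,$$
taking $m=\lfloor\alpha^2/2\rfloor$ gives the first upper bound in Corollary 2. Multiplying these bounds over the layers matches Corollary 1 on Gaussian networks up to $O(\sqrt{\log n})$ per layer, when $S\ge Cn\log n$ and $d\le e^{cn}$.

**Power iteration.** For a matrix $M$ with at most $n$ columns and a random sign vector $g$, set
$$Z=\big(2\|(M^\top M)^qg\|\big)^{1/(2q)},\qquad q=\lceil C\log n\rceil.\tag{4}$$
For large $C$ we always have $Z\le1.001\|M\|$. By the Paley–Zygmund inequality, $Z\ge\|M\|$ with probability at least $3/16$. Applying (4) to a sketch gives the second upper bound in Corollary 2. Applying it to pairs of layers gives the following separation.

**Proposition 1.** *Let $t=1$, let $d$ be even, let $n$ be large, and let $0<\delta\le1/2$. There is a protocol with $T=\tilde O(n(d+\log(1/\delta)))$ whose output, on every network, is at least $L_{\rm SDP}$ with probability at least $1-\delta$. On a Gaussian network, its output is at most $1.9^d$ with probability at least $1-de^{-cn}$.*

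By Theorem 1, a sound certifier needs load $\Omega(n^2)$ to reach even $1.99^d$. Proposition 1 also shows that, for $t=1$ and $\varepsilon<0.05$, Theorem 4 is tight up to logarithmic factors when $d\le\log(1/\delta)\le n$.

## 6 Discussion

**Can a matrix-free method be made always valid?** With one layer per machine, a product with the LipSDP matrix moves $O(n)$ numbers across each interface. On Gaussian networks, $o(n/\log n)$ such exchanges of $O(\log n)$-bit numbers cannot soundly improve the base of the norm product. This remains true whatever else the machines compute locally.

**What can be done instead?** One can pay for a quadratic interface, accept the factor in Theorem 3(i), or report a failure probability together with the bound. Proposition 1 shows that the last option can be cheaper by a factor of nearly $n$.

**What is not covered?** Our bounds do not apply to convolutional layers whose kernels fit in memory. In particular, they do not question the numerical values reported by Wang et al. (2024). They also do not cover ReLU certifiers that exploit particular biases, or certifiers that combine advice with a positive failure probability.

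**Conclusion.** For streamed or distributed dense networks, small memory or communication, few passes, and guaranteed improvement on the norm product cannot in general be achieved together.

## A Technical Proofs for Sound Certifiers

### A.1 Standard Facts

**Fact 1.** Let $R$ be a measurable set with $P(R)>0$.

(a) If $P$ is the law of a matrix with independent $N(0,1/n)$ entries, then some coupling of $A\sim P$ and $A'\sim P(\cdot\mid R)$ satisfies $\mathbb E\|A-A'\|_F^2\le\frac2n\log\frac1{P(R)}$ (Talagrand, 1996).

(b) If $P$ is Haar measure on $SO(n)\times SO(r)$ with $n,r\ge3$, then some coupling of $(U,V)\sim P$ and $(U',V')\sim P(\cdot\mid R)$ satisfies
$$\mathbb E\big[n\|U-U'\|_F^2+r\|V-V'\|_F^2\big]\le24\log\tfrac1{P(R)}.$$

For (b), recall that $SO(n)$ has Ricci curvature $(n-2)/4$ in the Frobenius metric. The rescaled product therefore has Ricci curvature at least $1/12$. By Bakry & Émery (1985) and Otto & Villani (2000), the squared Wasserstein distance to $P$ is at most $24$ times the relative entropy. Chordal distance is at most geodesic distance.

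**Fact 2** (Carlen et al., 2003; Klartag & Regev, 2011). For $m\ge3$, the operator on $L^2(\mathbb S^{m-1})$ that averages a function over the unit vectors orthogonal to its argument has norm $1/(m-1)$ on functions of mean zero.

**Lemma 1.** *For $\eta\in(0,1)$ there are $\theta\in(0,1]$ and $c,r_0>0$ such that the following holds for $r\ge r_0$. Let $A$ be a Gaussian shard, $k=\lceil\theta r\rceil$ and $s=1+t^{-1/2}$. Then $\mathbb E\sigma_k\ge(1-\eta/2)s$. Moreover, with probability at least $1-3e^{-cn}$,*
$$(1-\eta)s\le\sigma_k\le\sigma_1\le(1+\eta)s,\qquad\|A\|_F\le1.05\sqrt r.\tag{5}$$

*Proof.* We have $1-t^{-1/2}\le\mathbb E\sigma_r\le\mathbb E\sigma_1\le s$ (Davidson & Szarek, 2001, Theorem II.13). This gives the first claim when $t\ge16/\eta^2$. For each of the finitely many remaining integers $t$, the Marchenko–Pastur law puts a positive fraction of the singular values above $(1-\eta/4)s$, with probability tending to one. This determines $\theta$ and $r_0$. Finally, (5) follows from Gaussian concentration, since $\sigma_1$, $\sigma_k$ and $\|A\|_F$ are $1$-Lipschitz in the Frobenius norm. □

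**Link vectors.** Both lower bounds use independent vectors $g_0,\dots,g_d\sim N(0,I_n)$. Split $g_\ell$ into $t$ blocks $g_{\ell,j}\in\mathbb R^r$, and define the unit vectors
$$x_\ell=\frac{g_\ell}{\|g_\ell\|},\qquad y_{\ell,j}=\frac{g_{\ell,j}}{\|g_{\ell,j}\|},\qquad y_\ell=\frac1{\sqrt t}(y_{\ell,1},\dots,y_{\ell,t}).$$
Each pair $(x_{\ell-1},y_{\ell,j})$ is uniform on $\mathbb S^{n-1}\times\mathbb S^{r-1}$.

Let $D=\|g_\ell/\sqrt n-y_\ell\|$. Since $x_\ell$ is the unit vector closest to $g_\ell/\sqrt n$, we have $\|x_\ell-y_\ell\|\le2D$. Also,
$$\mathbb ED^2=\frac1n\sum_j\mathbb E(\|g_{\ell,j}\|-\sqrt r)^2\le\frac2r.$$
Moreover, $D$ is the distance from $g_\ell/\sqrt n$ to a fixed product of spheres, so it is $n^{-1/2}$-Lipschitz in $g_\ell$. Hence
$$\mathbb E\|x_\ell-y_\ell\|^2\le\frac8r,\qquad\Pr(\|x_\ell-y_\ell\|>\eta)\le e^{-\eta^2n/32}\quad\text{if }r\ge32/\eta^2.\tag{6}$$

### A.2 Convex Hulls of Large Sets

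Let $3\le r\le n$. Call a law $P$ on $\mathbb R^{r\times n}$ *$\kappa$-regular* if it has finite second moments, is invariant under $A\mapsto VAU^\top$ for $(U,V)\in SO(n)\times SO(r)$, and satisfies
$$\mathbb E\,\mathrm{dist}_F(A,R)^2\le\frac\kappa n\log\frac1{P(R)}\qquad\text{for all measurable }R.$$

**Lemma 2.** *Let $P$ be $\kappa$-regular, let $k\le r$, and let $s=\frac1k\sum_{i\le k}\mathbb E\sigma_i(A)$. Suppose that $P(R)\ge e^{-h}$, and let $K$ be the closed convex hull of $R$. There is a measurable map $F:\mathbb S^{n-1}\times\mathbb S^{r-1}\to K$ such that, for uniform $(a,b)$,*
$$\mathbb E\left\|\frac{F(a,b)-F(a,-b)}2-s\,ba^\top\right\|_F^2\le\frac{2\kappa h}{kn}.$$

*Proof.* Write $A=VA^0U^\top$, where $A^0\sim P$ and the Haar rotations $U,V$ are independent. Choose orthonormal right and left singular vectors $a_i^0,b_i^0$ of $A^0$ measurably, and put $\xi_i=(a_i,b_i)=(Ua_i^0,Vb_i^0)$.

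Each $\xi_i$ is uniform and independent of $A^0$. Averaging over the rotations that fix $a_i^0$ gives $\mathbb E[U\mid A^0,a_i]=a_i(a_i^0)^\top$. Therefore
$$\mathbb E[A\mid\xi_i]=(\mathbb E\sigma_i)\,b_ia_i^\top.\tag{7}$$

Let $\pi$ be the nearest-point map onto $K$, and let $\Delta=\pi(A)-A$. Then $\mathbb E\|\Delta\|_F^2\le\kappa h/n$. Define
$$\Delta_i(\xi)=\mathbb E[\Delta-\mathbb E\Delta\mid\xi_i=\xi],\qquad X=\sum_{i\le k}\mathbb E\|\Delta_i(\xi_i)\|_F^2.$$
For $i\ne j$, the pairs $(a_i,a_j)$ and $(b_i,b_j)$ are independent uniform orthonormal pairs. Conditioning a function of $\xi_j$ on $\xi_i$ is thus the tensor product of two operators from Fact 2. On functions of mean zero, it has norm at most $1/(r-1)$. Applying this entrywise gives
$$\mathbb E\Big\|\sum_{i\le k}\Delta_i(\xi_i)\Big\|_F^2\le\Big(1+\frac{k-1}{r-1}\Big)X\le2X.$$
Since $X=\mathbb E\langle\Delta,\sum_i\Delta_i(\xi_i)\rangle$, the Cauchy–Schwarz inequality yields $X\le2\kappa h/n$.

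Now set $F(\xi)=\frac1k\sum_{i\le k}\mathbb E[\pi(A)\mid\xi_i=\xi]$, choosing a version with values in $K$. By (7), almost everywhere,
$$F(a,b)=s\,ba^\top+\mathbb E\Delta+\frac1k\sum_{i\le k}\Delta_i(a,b).$$
The last term has mean square at most $X/k$. Taking the odd part in $b$ removes $\mathbb E\Delta$ and does not increase this mean square. □

### A.3 A General Lower Bound

**Proposition 2.** *Let $\varepsilon\in(0,1/3]$, $r\ge512/\varepsilon^2$ and $k\le r$. Suppose that each shard of layer $\ell$ is a fixed matrix plus a sample from a $\kappa_\ell$-regular law. Let $s_\ell>0$ be the quantity $s$ of Lemma 2 for that law. If a sound certifier has load $B$ with*
$$128\,\kappa_\ell(B+n)\le\varepsilon^2s_\ell^2kn\qquad\text{for all }\ell,$$
*then with probability at least $1-dt\,e^{-n}$, all its possible outputs are at least $\prod_\ell\big((1-\varepsilon)s_\ell\sqrt t\big)$.*

*Proof.* **Step 1: a large rectangle.** Call a set $R_s(v)$ small if its probability is below $e^{-B-n}$. A given shard lies in some small set with probability at most $2^Be^{-B-n}\le e^{-n}$. Assume that no shard does, and consider any run with output $L$.

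Every side of its rectangle has probability at least $e^{-B-n}$, and (2) holds on the rectangle. The function $\|W_d\cdots W_1\|$ is continuous, and it is convex in each shard separately. Hence (2) also holds on the product of the closed convex hulls of the sides.

**Step 2: nearly rank-one layers.** Subtract the fixed matrix from each side, apply Lemma 2 with $h=B+n$, and add the fixed matrix back. This gives maps $F_{\ell,j}$ into the convex hulls. Let $W_\ell^\pm$ have shards $F_{\ell,j}(x_{\ell-1},\pm y_{\ell,j})$, and put
$$N_\ell=\frac{W_\ell^+-W_\ell^-}{2s_\ell\sqrt t}.$$
The fixed matrices cancel in this difference. Expanding the product into $2^d$ terms shows that, for every choice of the link vectors,
$$L\ge\|N_d\cdots N_1\|\prod_\ell(s_\ell\sqrt t).\tag{8}$$
Comparing $N_\ell$ first with $y_\ell x_{\ell-1}^\top$, and using Lemma 2 and (6), we get
$$\big(\mathbb E\|N_\ell-x_\ell x_{\ell-1}^\top\|_F^2\big)^{1/2}\le\sqrt{\frac{2\kappa_\ell(B+n)}{s_\ell^2kn}}+\sqrt{\frac8r}\le\frac\varepsilon4.$$
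Thus the set $E_\ell$ of pairs $(g_{\ell-1},g_\ell)$ with $\|N_\ell-x_\ell x_{\ell-1}^\top\|\le\varepsilon/2$ has probability at least $3/4$.

**Step 3: linking the layers.** Let $\Omega_0=\mathbb R^n$. Let $\Omega_\ell$ consist of the vectors $g$ for which $\{g'\in\Omega_{\ell-1}:(g',g)\in E_\ell\}$ has positive measure. By Fubini's theorem,
$$\Pr(\Omega_{\ell-1})\big(1-\Pr(\Omega_\ell)\big)\le1/4.$$
By induction, $\Pr(\Omega_\ell)\ge1/2$ for all $\ell$. Choosing $g_d\in\Omega_d$ and working backward gives link vectors with $(g_{\ell-1},g_\ell)\in E_\ell$ for every $\ell$.

**Step 4: the gain.** For these vectors, put $w_\ell=N_\ell\cdots N_1x_0$ and $m_\ell=\langle w_\ell,x_\ell\rangle$. Suppose that $\|w_{\ell-1}\|\le2m_{\ell-1}$, which is true for $\ell=1$. Then $\|w_\ell-m_{\ell-1}x_\ell\|\le\varepsilon m_{\ell-1}$. Since $\varepsilon\le1/3$, it follows that
$$m_\ell\ge(1-\varepsilon)m_{\ell-1},\qquad\|w_\ell\|\le(1+\varepsilon)m_{\ell-1}\le2m_\ell.$$
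Hence $\|N_d\cdots N_1\|\ge m_d\ge(1-\varepsilon)^d$, and (8) completes the proof. □

*Proof of Theorem 1.* By Fact 1(a), the law of $\tau$ times a Gaussian shard is $2\tau^2$-regular. Lemma 1 with $\eta=\varepsilon$ gives $k\ge\theta r$ with $s_\ell\ge(1-\varepsilon/2)\tau(1+t^{-1/2})$. For small $c$ and large $r_0$, Proposition 2 applies with $\varepsilon/2$ in place of $\varepsilon$. Finally, $(1-\varepsilon/2)^2\ge1-\varepsilon$. □

*Proof of Theorem 2.* We have
$$\|VMU^\top-V'MU'^\top\|_F^2\le2\|M\|^2\big(\|U-U'\|_F^2+\|V-V'\|_F^2\big).$$
By Fact 1(b), the law of $W_\ell$ is therefore $48\|M_\ell\|^2$-regular. Apply Proposition 2. □

## B Proof of Theorem 3

**(i)** Set $\Lambda_0=(\zeta/2)I$ and $\Lambda_d=2I$. For $\ell<d$, set all vectors in (1) other than $z_{\ell-1}$ and $z_\ell$ to zero. This gives
$$z_\ell^\top\Lambda_\ell W_\ell z_{\ell-1}\le z_\ell^\top\Lambda_\ell z_\ell+z_{\ell-1}^\top\Lambda_{\ell-1}z_{\ell-1}.$$
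Keeping only $z_{d-1}$ gives $\|W_dz_{d-1}\|^2\le2z_{d-1}^\top\Lambda_{d-1}z_{d-1}$. Thus feasibility implies
$$\|\Lambda_\ell^{1/2}W_\ell\Lambda_{\ell-1}^{-1/2}\|\le2,\qquad\ell=1,\dots,d.\tag{9}$$

Machine $\ell$ receives $\Lambda_{\ell-1}$ and $\Lambda_\ell$, compares them with its neighbors' copies, and checks positivity and (9). Diagonal matrices commute with the diagonal slope matrices of $\phi$. Hence (9) alone shows that $f$ has Lipschitz constant at most $2^d\sqrt{\zeta/2}/\sqrt2=2^{d-1}\sqrt\zeta$.

**(ii)** In Theorem 2, let every $M_\ell$ be a coordinate projection of rank $k=\lfloor\varepsilon^2n/80\rfloor$. Then $s_\ell=1$, which gives the claim about the outputs.

The norm $\|W_{\ell+1}W_\ell\|$ equals that of a $k\times k$ corner of a Haar rotation. Two $1/4$-nets and the spherical cap bound give
$$\Pr(\|W_{\ell+1}W_\ell\|>\varepsilon)\le81^ke^{-\varepsilon^2n/8}\le e^{-\varepsilon^2n/16}.$$
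Assume that all these norms are at most $\varepsilon$.

Put $u_\ell=W_\ell z_{\ell-1}$, $e_\ell=2z_\ell-u_\ell$ and $\rho=(1+\varepsilon)/2$. Since $u_\ell=W_\ell W_\ell^\top u_\ell$, we have $\|u_{\ell+1}\|\le(\varepsilon\|u_\ell\|+\|e_\ell\|)/2$. By Cauchy–Schwarz,
$$\|u_{\ell+1}\|^2\le\frac\rho2\big(\varepsilon\|u_\ell\|^2+\|e_\ell\|^2\big)=\rho^2\|u_\ell\|^2-2\rho\,z_\ell^\top(u_\ell-z_\ell).$$
Iterating, and using $\|u_1\|\le\|z_0\|$, proves (1) with $\Lambda_\ell=\rho^{2(d-\ell)-1}I$ and $\zeta=\rho^{2(d-1)}$. □

## C Proofs for Protocols That May Fail

### C.1 A Planted Distribution

Set $\eta=\varepsilon/100$ and $\Gamma=1+\sqrt t$. Take $k$ and $s=\Gamma/\sqrt t$ from Lemma 1. Throughout this appendix, constants depend only on $\varepsilon$, and we take $r_0$ large and $c$ small. Say that the protocol *accepts* if its output is less than $((1-\varepsilon)\Gamma)^d$.

Write each Gaussian shard as $VA^0U^\top$, with $A^0$ Gaussian and $U,V$ independent Haar rotations. All the matrices $A^0$ satisfy (5) with probability at least $5/6$. We may therefore fix them so that (5) holds and the acceptance probability is at least $1/2$. Let $P_0$ be the resulting law, in which only the rotations are random.

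Choose $\beta\ge1$ with $\beta\eta^2/4\ge1+\log(5\sqrt\beta)$. On $\mathbb S^{m-1}$, let
$$q_m(x,a)\propto\exp\big(-\tfrac{\beta m}2\|x-a\|^2\big)$$
be normalized as a density in either argument, with respect to the uniform probability measure. The mean of $q_m(\cdot,a)$ is $\lambda a$ for some $\lambda\in[0,1]$. Hence
$$\mathrm{KL}\big(q_m(\cdot,a)\,\|\,q_m(\cdot,a')\big)=\beta m\lambda\,(1-\langle a,a'\rangle)\le\tfrac{\beta m}2\|a-a'\|^2.\tag{10}$$
A cap of radius $\beta^{-1/2}$ has measure at least $(3\sqrt\beta)^{-m}$. Restricting the normalizing integral to this cap gives
$$\mathbb E_{a\sim q_m(x,\cdot)}\exp\big(\tfrac{\beta m}4\|x-a\|^2\big)\le(3\sqrt{e\beta})^m\le(5\sqrt\beta)^m.\tag{11}$$

For a shard whose matrix $A^0$ has singular vectors $a_i^0,b_i^0$, define
$$\mathcal K(U,V;x,y)=\frac1k\sum_{i\le k}q_n(x,Ua_i^0)\,q_r(y,Vb_i^0).$$
This is a probability density in $(x,y)$, and also in $(U,V)$. The *planted law* $P_1$ first draws the link vectors of Appendix A.1. It then draws the rotations of each shard $(\ell,j)$ independently, with density $\mathcal K(\cdot,\cdot\,;x_{\ell-1},y_{\ell,j})$.

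**Lemma 3.** *Every rectangle $R$ satisfies $P_1(R)\ge P_0(R)^{1+\gamma}$, where $\gamma=12\beta/k$.*

*Proof.* Assume $P_0(R)>0$, and regard the sides $R_{\ell,j}$ as sets of rotations. Let $\psi_{\ell,j}(x,y)$ be the average of $\mathcal K(\cdot,\cdot\,;x,y)$ over $R_{\ell,j}$. By Jensen's inequality,
$$\frac{P_1(R)}{P_0(R)}=\mathbb E\prod_{\ell,j}\psi_{\ell,j}(x_{\ell-1},y_{\ell,j})\ge\exp\Big(-\sum_{\ell,j}\mathrm{KL}(1\,\|\,\psi_{\ell,j})\Big).$$
Here we used that each pair $(x_{\ell-1},y_{\ell,j})$ has the uniform density $1$.

The density $1$ is the average of $\mathcal K$ over all rotations. Use the coupling of Fact 1(b), the joint convexity of relative entropy, and (10). They give
$$\mathrm{KL}(1\,\|\,\psi_{\ell,j})\le\frac\beta{2k}\,\mathbb E\sum_{i\le k}\Big(n\|(U-U')a_i^0\|^2+r\|(V-V')b_i^0\|^2\Big)\le\frac{12\beta}k\log\frac1{P_0(R_{\ell,j})}.$$
The last step uses the orthonormality of the singular vectors. Summing over the shards proves the lemma. □

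**Lemma 4.** *Under $P_1$, we have $\|W_d\cdots W_1\|\ge((1-\varepsilon)\Gamma)^d$ except with probability at most $e^{-c'n}$, for a constant $c'>0$. For $d=1$, the exceptional probability is at most $e^{-nt}$.*

*Proof.* Fix a layer $\ell$, and condition on the link vectors and the earlier layers. Generate its $j$-th shard $A_j$ by first choosing the index $i$ in $\mathcal K$. The singular vectors $a_j=Ua_i^0$ and $b_j=Vb_i^0$ then have densities $q_n(x_{\ell-1},\cdot)$ and $q_r(y_{\ell,j},\cdot)$, independently over $j$. By (11) and Markov's inequality,
$$\sum_j\|a_j-x_{\ell-1}\|^2\le\eta^2t,\qquad\sum_j\|b_j-y_{\ell,j}\|^2\le\eta^2t,\tag{12}$$
except with probabilities $e^{-nt}$ and $e^{-n}$, respectively.

By (5), we have $A_ja_j=\sigma b_j$ for some $\sigma$ with $|\sigma-s|\le\eta s$, and $\|A_j\|\le2s$. The first inequality in (12) alone gives $\|W_\ell x_{\ell-1}\|\ge(1-3\eta)\Gamma$. This settles $d=1$.

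In general, (12) gives $\|W_\ell x_{\ell-1}-\Gamma y_\ell\|\le4\eta\Gamma$. Outside the exceptional event in (6), we therefore have
$$\|W_\ell x_{\ell-1}/\Gamma-x_\ell\|\le5\eta.\tag{13}$$

Next we show that errors contract. Let $w_\ell=\Gamma^{-\ell}W_\ell\cdots W_1x_0$. Write $w_{\ell-1}=m_{\ell-1}x_{\ell-1}+h_{\ell-1}e$, where $h_{\ell-1}\ge0$ and $e$ is a unit vector orthogonal to $x_{\ell-1}$. The vector $e$ is fixed by our conditioning. Given $i$ and $a_j$,
$$U^\top e=\langle e,a_j\rangle a_i^0+\sqrt{1-\langle e,a_j\rangle^2}\;\omega,$$
where $\omega$ is a uniform unit vector orthogonal to $a_i^0$.

By (5) and concentration on the sphere, $\|A^0\omega\|\le1.1/\sqrt t+\eta$ except with probability $e^{-\Omega(n)}$. Also, $|\langle e,a_j\rangle|\le\|a_j-x_{\ell-1}\|$. If these bounds hold for all $j$, then (12) and $\Gamma\ge2$ give
$$\|W_\ell e\|\le2\eta\Gamma+1.1+\eta\sqrt t\le0.6\,\Gamma.\tag{14}$$

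Since $t\le n$ and $d\le e^{cn}$, inequalities (13) and (14) hold in every layer except with probability $e^{-c'n}$. Suppose that $h_{\ell-1}\le30\eta\,m_{\ell-1}$, which is true for $\ell=1$. Then $\|w_\ell-m_{\ell-1}x_\ell\|\le23\eta\,m_{\ell-1}$. It follows that
$$m_\ell\ge(1-23\eta)m_{\ell-1},\qquad h_\ell\le23\eta\,m_{\ell-1}\le30\eta\,m_\ell.$$
By induction, $\|w_d\|\ge(1-23\eta)^d\ge(1-\varepsilon)^d$. □

### C.2 Proof of Theorem 4

For large $r_0$ we have $\gamma\le1$. Fix the coins, and let $a$ be the acceptance probability under $P_0$. There are at most $2^T$ accepting rectangles. By Lemma 3 and convexity, the acceptance probability under $P_1$ is at least
$$\sum_{R\text{ accepting}}P_0(R)^{1+\gamma}\ge2^{-\gamma T}a^{1+\gamma}.$$
Averaging over the coins, and using $\mathbb Ea\ge1/2$, gives at least $2^{-\gamma T}/4$.

On the other hand, let $\delta'\le1/16$ be the bound on the exceptional probability in Lemma 4. Outside that event, acceptance violates (2). Hence $2^{-\gamma T}/4\le\delta+\delta'$. With $m=\max\{\delta,\delta'\}\le1/16$, we obtain
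$$\gamma T\ge\log_2(1/m)-3\ge\tfrac14\log_2(1/m).$$
Since $\gamma\le12\beta/(\theta r)$, both claims follow. □

### C.3 The Lower Bound in Corollary 2

Take $t=\lceil64\alpha^2\rceil$, $r=\lfloor n/t\rfloor$ and $n'=rt$. Given a Gaussian layer of width $n'$, round it as in Section 5, pad it with zeros, run the algorithm, and add $1/n$ to its output. This is a $\delta$-sound protocol with $T\le t(pS+1)$, where the extra bits report oversized weights.

For large $n$, its output is at most $3\alpha+1/n<\frac23(1+\sqrt t)$ with probability at least $2/3$. Theorem 4 with $d=1$ and $\varepsilon=1/3$ now gives
$$pS=\Omega\Big(\frac rt\min\{\log(1/\delta),\,n't\}\Big)=\Omega\Big(\min\Big\{\frac{n\log(1/\delta)}{\alpha^4},\ \frac{n^2}{\alpha^2}\Big\}\Big).\qquad\square$$

## D Proofs of the Upper Bounds

On rounded weights, the vectors in (4) can be computed exactly with $O(\log^2n)$ bits per coordinate.

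### D.1 Proof of Proposition 1

For two layers, put $\mu=\|W_2W_1\|$ and $\nu=\|W_2\|\|W_1\|$. We first check that LipSDP recovers the bound $(\mu+\nu)/2$ of Combettes & Pesquet (2020). The case $\nu=0$ is immediate. Otherwise, let $u=W_1z_0$ and $e=2z_1-u$. By Cauchy–Schwarz,
$$\|W_2z_1\|^2\le\frac{\mu+\nu}4\Big(\mu\|z_0\|^2+\frac{\nu\|e\|^2}{\|W_1\|^2}\Big).$$
Since $4z_1^\top(u-z_1)=\|u\|^2-\|e\|^2$, inequality (1) holds with
$$\Lambda_1=\frac{(\mu+\nu)\nu}{2\|W_1\|^2}I,\qquad\sqrt\zeta=\frac{\mu+\nu}2.$$
Certificates multiply across an activation layer, because $2z^\top(u-z)\le\|u\|^2-\|z\|^2$. Thus $L_{\rm SDP}$ is at most the product of $(\mu+\nu)/2$ over the $d/2$ consecutive pairs of layers.

Each pair computes an upper bound $\hat\nu$ on $\nu$ from its two norms. It computes $\hat\mu$ as the largest of $J$ independent copies of (4), plus the rounding error. We output
$$2^{d/100}\prod_{\text{pairs}}\frac{\hat\mu+\hat\nu}2.$$
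A pair has $\hat\mu<\mu$ with probability at most $(13/16)^J$. Such a failure costs at most a factor $2$, because $\mu\le\nu$. The output is therefore at least $L_{\rm SDP}$ unless more than $d/100$ pairs fail. This has probability at most $2^d(13/16)^{Jd/100}$, which is at most $\delta$ for $J=O(1+\log(1/\delta)/d)$. The total communication is $\tilde O(ndJ)$.

For Gaussian layers, the Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathbb E[\mu\mid W_1]\le\|W_1\|+\|W_1\|_F/\sqrt n.$$
By concentration, all pairs have $\mu\le3.02$ and $\nu\le4.02$ with probability at least $1-de^{-cn}$. For large $n$, each factor is then at most $3.53$, and $2^{1/100}\sqrt{3.53}<1.9$. □

### D.2 The Randomized Upper Bound in Corollary 2

If $\alpha\le C\sqrt{\log n}$, take the largest of $O(\log(1/\delta))$ copies of (4) with $M=W$. For larger $\alpha$ we use a two-sided sketch, in the manner of Li & Woodruff (2016) and Braverman et al. (2018).

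Partition the coordinates into $m=\lceil n/b\rceil$ groups of size at most $b$. Let $\Phi,\Psi\in\mathbb R^{m\times n}$ sum each group with independent random signs. Put $H=W^\top W$ and $M=\Phi H\Psi^\top$. Since $M=\sum_w(\Phi w)(\Psi w)^\top$, where $w$ runs over the rows of $W$, a product with $M$ or $M^\top$ takes one pass and $\tilde O(m)$ bits.

For a unit vector $u$, we have $\mathbb E\|\Phi u\|^2=1$ and $\mathbb E\|\Phi u\|^4\le3$. Hence $\|\Phi u\|\ge1/2$ with probability at least $3/16$. Applying this to $\Psi$ and then to $\Phi$, the estimate (4) for $M$ satisfies $4Z\ge\|H\|$ with probability at least $p_0=(3/16)^3$.

For the other direction, condition on $\Psi$. Then $M$ is a matrix Rademacher series. Its variance parameter is the larger of $\|H\Psi^\top\|^2\le b\|H\|^2$ and $\max_I\|H_I\Psi^\top\|_F^2$, where $H_I$ consists of the rows in group $I$. Each $H_I\Psi^\top$ is itself a Rademacher sum, with mean square Frobenius norm at most $b\|H\|^2$. The Khintchine–Kahane inequality gives
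$$\mathbb E\max_I\|H_I\Psi^\top\|_F=O(\sqrt{b\log n})\,\|H\|.$$
The bound for matrix Rademacher series (Tropp, 2012) then gives $\mathbb E\|M\|=O(\sqrt b\log n)\|H\|$. By Markov's inequality, $4Z\le C'\sqrt b\,(\log n)\|H\|$ with probability at least $1-p_0/4$.

Run $J=O(\log(1/\delta))$ independent trials in parallel, and output the square root of the $\lceil p_0J/2\rceil$-th largest value of $4Z$. By Chernoff's bound, with probability at least $1-\delta$ the output lies between $\|W\|$ and $O(b^{1/4}\sqrt{\log n})\|W\|$. Choosing $b=\lfloor(\alpha/(C\sqrt{\log n}))^4\rfloor$ with $C$ large gives the factor $\alpha$, with $pS=\tilde O(n\log(1/\delta)/\alpha^4)$. □
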